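# EXPONENTIAL ACCURACY AND OPTIMALITY OF DIGITAL PROCESSES

Claude

*Autonomous unpublished manuscript*

This paper asks how closely a controllable linear time-invariant plant of order $n$ can be brought to a prescribed state by a relay that switches only on a uniform grid of $N$ steps in a fixed time interval. Three results are obtained. (1) If the plant has no pole at the origin, then for almost every length of the interval each interior point of the reachable set is attained with an error exponentially small in $N$. (2) For almost every set of $n$ real poles and almost every target, the exponent is exactly the entropy of the averaged control divided by $n$. (3) For these plants and targets, and almost all prescribed bounds and exponents, an exponentially small terminal tolerance acts in the limit as a bound on one more merit criterion, the entropy. When its multiplier is nonzero, the sign function of the maximum principle becomes a hyperbolic tangent.

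Chang [1] gave a maximum principle, with several criteria and bounded states, for operatively convex classes of controls. Sampled relay controls admit no infinitesimal variations and in general meet no terminal condition exactly. Rounding gives an error $O(1/N)$ [2], and the approximate maximum principle relaxes terminal equalities by much more than one step [3]. Quantized reachability in unlimited time is studied in [4]. Exponential accuracy is known for sums of independent random vectors [5], [6], but a uniformly sampled plant has a fixed number of parameters however large $N$ is. Cancellation that is uniform over a range of poles stops at $\exp(-N^{1/2+o(1)})$; see [7] and Lemma 2. Entropy has been added to control problems as a regularizer [8], whereas here it is derived.

The proofs adapt the reverse Minkowski argument of Regev and Stephens-Davidowitz [9] and the chain argument of Kleinbock and Margulis [11]. The use of linear recurrences with Dobrowolski's bound [13] goes back to Konyagin [12]. Combining Fourier decay of Erdős–Kahane type with a dimension estimate is an idea of Shmerkin [14]. The exact exponent uses a theorem of Zahl [15].

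**Digital controls and entropy.** A *relaxed control* is a measurable function $v:[0,T]\to[-1,1]$. A *digital control of length $N$* equals $1$ or $-1$ on each of the $N$ consecutive intervals of length $h=T/N$. Convergence of controls refers to the norm
$$\|v\|_*=\max_t\Big|\int_0^t v\Big|,$$
in which the relaxed controls form a compact set. The *entropy* of $v$ is
$$S(v)=\frac1T\int_0^T\mathcal H(v(t))\,dt,\qquad \mathcal H(v)=-\frac{1+v}2\log\frac{1+v}2-\frac{1-v}2\log\frac{1-v}2. \tag{1}$$
It is concave and continuous in $L^1$, hence upper semicontinuous in $\|\cdot\|_*$.

Throughout, $N$ is large, and $c,C$ are positive constants independent of $N$. For a polynomial $P$, $|P|_2$ is the Euclidean norm of its coefficients.

**The control problem.** The plant is
$$\dot x=Ax+bv,\qquad x(0)=x_0\in\mathbb R^n, \tag{2}$$
with $(A,b)$ controllable. Its poles are the eigenvalues of $A$. The terminal states $x_v(T)$ fill a convex body $\mathcal R$, symmetric about $e^{AT}x_0$. Each interior point of $\mathcal R$ is therefore reached by a control with $\sup|v|<1$.

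Let $w_0,\dots,w_{N-1}$ be the values of a digital control $u$, counted backward from $T$. The polynomial $W(z)=\sum w_kz^k$ is called its *word*. Then
$$x_u(T)=e^{AT}x_0+W(e^{Ah})g,\qquad g=\int_0^he^{At}b\,dt. \tag{3}$$

The merit criteria $y_0,\dots,y_m$ are functionals continuous in $\|\cdot\|_*$. Examples are the maximum of a continuous function along the path, which expresses a bound on the state, and
$$y_i(v)=\int_0^T[p_i(x,t)+v\,q_i(x,t)]\,dt. \tag{4}$$
A noninferior control minimizes one criterion under bounds on the others. Given a target $x_1$ and bounds $Y=(Y_1,\dots,Y_m)$, put
$$V_N(Y,\delta)=\min\{y_0(u):\ u\text{ digital of length }N,\ y_i(u)\le Y_i,\ |x_u(T)-x_1|\le\delta\}, \tag{5}$$
$$V(Y,a)=\min\{y_0(v):\ v\text{ relaxed},\ y_i(v)\le Y_i,\ x_v(T)=x_1,\ S(v)\ge na\}. \tag{6}$$
The minimum over an empty set is $+\infty$.

**Lattices of variations.** Half the difference of two words is an integer polynomial. The polynomials that are small near the sampled poles will be counted as short vectors of a lattice.

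For a Euclidean lattice $\Gamma$, let $D(\Gamma)$ be the logarithm of its covolume. Its *slope* is $D(\Gamma)/\operatorname{rk}\Gamma$. It is *semistable* if no sublattice has smaller slope. The following facts are standard [9], [16]. Every lattice has a canonical filtration with semistable quotients of increasing slopes. The first slope is the least slope of a sublattice. The last, $\mu_{\max}$, is the greatest slope of a quotient. The dual of a semistable lattice is semistable with the opposite slope. For two sublattices,
$$D(\Gamma_1\cap\Gamma_2)+D(\Gamma_1+\Gamma_2)\le D(\Gamma_1)+D(\Gamma_2). \tag{7}$$
If a nonzero homomorphism of norm at most $C_0$ maps $\Gamma$ into a semistable $\Gamma'$, then comparison with the slope of the image gives
$$\mu_{\max}(\Gamma')\le\mu_{\max}(\Gamma)+\log C_0. \tag{8}$$
By passing to the last quotient, (8) also holds for any $\Gamma'$ generated up to finite index by such images of $\Gamma$.

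LEMMA 1. *For each $\epsilon>0$ there is $\sigma>0$ with the following property. If $\Gamma$ has rank $N$, $E\ge0$, and $D(\Gamma')\ge\beta\operatorname{rk}\Gamma'-E$ for all sublattices $\Gamma'$, then $\Gamma$ has at most $e^{E+\epsilon N}$ vectors of length at most $\sigma e^\beta\sqrt N$.*

*Proof.* The argument is that of [9], with a different position for the Voronoi cell. Let $\gamma_\tau$ be the probability measure with density proportional to $e^{-\pi|x|^2/\tau^2}$. Put $\Theta(\Gamma)=\sum_{x\in\Gamma}e^{-\pi|x|^2/\tau^2}$, and let $\mathcal V(\Gamma)$ be the $\gamma_\tau$-measure of the Voronoi cell. The following are proved in [9, §§2–4].

(a) $\Theta(\Gamma)\mathcal V(\Gamma)\le1$.

(b) For primitive $\Gamma'\subset\Gamma$, $\Theta(\Gamma)\le\Theta(\Gamma')\Theta(\Gamma/\Gamma')$ and $\mathcal V(\Gamma)\ge\mathcal V(\Gamma')\mathcal V(\Gamma/\Gamma')$.

(c) $\mathcal V$ attains a minimum on the semistable lattices of given rank and covolume one.

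(d) At a local minimum of $\mathcal V$ among all lattices of covolume one, no volume-preserving linear map increases the $\gamma_\tau$-measure of the Voronoi cell.

By Pisier's theorem [10, Chap. 7], each symmetric convex body $K\subset\mathbb R^d$ has an ellipsoid $B$ such that, for all $t\ge1$, each of $K,B$ is covered by $e^{Cd/t}$ translates of $t$ times the other. Here $C$ is absolute. If $K$ has volume one, a volume-preserving map makes $B$ a ball of radius at least $c\sqrt d$. Translation does not increase $\gamma_\tau(K)$. In this position, therefore,
$$\gamma_\tau(K)\ge e^{-Cd/t}\gamma_\tau(B/t)\ge e^{-\epsilon d/2},$$
if first $t$ is large and then $\tau$ is small, both independently of $d$.

It follows by induction on $d$ that $\mathcal V\ge e^{-\epsilon d/2}$ on the lattices in (c). Indeed, if the minimizer has a proper nonzero sublattice of covolume one, (b) applies. Otherwise it is a local minimum and (d) applies. By (a), $\Theta\le e^{\epsilon d/2}$ on these lattices.

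Scale the given lattice so that $\beta=0$. By Poisson summation, shrinking a lattice of rank $d$ by a factor $t\ge1$ multiplies $\Theta$ by at most $t^d$. The quotients of negative slope in the canonical filtration have total $D$ at least $-E$. Thus (b) gives $\Theta(\Gamma)\le e^{E+\epsilon N/2}$. Take $\sigma^2=\epsilon\tau^2/2\pi$. ∎

A zero $\zeta$ of a polynomial is called *local* if $|\zeta-1|\le N^{-1/2}$. Zeros are counted with multiplicity.

LEMMA 2. *Let $P\ne0$ be an integer polynomial with $\deg P\le8N$ and $|P|_2\le N$. Then $P$ has at most $C\sqrt N\log N$ local zeros. If $P=H\prod(z-\zeta)$, the product being over these zeros, then*
$$|H|_2\le e^{C\sqrt N\log^2N},\qquad |H(z)|\ge e^{-C\sqrt N\log^2N}\quad\text{for }|z-1|\le\tfrac12N^{-1/2}.$$

*Proof.* Put $\rho=N^{-1/2}$. On the unit circle $|P|\le N^2$, and the mean of $\log|P|$ is nonnegative. Hence $|P(z_*)|\ge e^{-C\sqrt N\log N}$ at some $z_*$ within $\rho/2$ of $1$. Also $|P(z)|\le e^{C\sqrt N}$ for $|z-1|\le10\rho$. Jensen's formula at $z_*$ bounds the number of local zeros.

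Division by a factor $z-\zeta$ multiplies the sum of the moduli of the coefficients by at most $8N$, as one sees by dividing from the top if $|\zeta|\le1$ and from the bottom otherwise. This bounds $|H|_2$, and gives $|H(z)|\le e^{C\sqrt N\log^2N}$ for $|z-1|\le\rho$. In that disc $H$ has no zeros, and $|H(z_*)|\ge|P(z_*)|$. Harnack's inequality gives the lower bound. ∎

Fix distinct nonzero complex numbers $\alpha_1,\dots,\alpha_q$, closed under conjugation, a compact interval $J\subset(0,\infty)$, and $s,l>0$. For $\theta\in J$ put $z_j=e^{\alpha_j\theta/N}$, $r=e^{-lN}$, and
$$\|P\|_\theta^2=|P|_2^2+e^{2sN}\sum_j\frac1{2\pi}\int_0^{2\pi}|P(z_j+re^{i\phi})|^2d\phi. \tag{9}$$
Multiplication by $z^k$, $0\le k\le8N$, has norm at most a constant $C_0\ge1$ that depends only on $J$ and the $\alpha_j$.

For $N/9\le L\le8N$, let $\Lambda_L$ be the lattice of integer polynomials of degree less than $L$, with the norm (9). For a primitive integer polynomial $G$, let $(G)_L$ be the sublattice of its multiples. It is primitive by Gauss's lemma. Its log-covolumes in the norms $\|\cdot\|_\theta$ and $|\cdot|_2$ are denoted by $D_\theta(G)$ and $D_0(G)$.

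Let $M(G)\ge1$ be the Mahler measure. Since $|GQ|_2\ge M(G)$ for monic $Q$, every Gram–Schmidt length of the basis $G,zG,\dots$ is at least $M(G)$. Hence $D_0(G)$ is nondecreasing in $L$, and
$$D_\theta(G)\ge D_0(G)\ge(L-\deg G)\log M(G)\ge0. \tag{10}$$
With $\zeta$ running over the local zeros of $G$, define
$$\nu_j=\frac1N\sum_\zeta\log\frac1{\max(|z_j-\zeta|,r)},\qquad \Omega_\theta(G)=\sum_j\sum_{i\ge0}(s-\nu_j-il)^+. \tag{11}$$
Write $\Omega=\Omega_\theta(1)=q\sum_{i\ge0}(s-il)^+$.

LEMMA 3. *If $\deg G\le L/2$ and $D_0(G)\le3\Omega N$, then*
$$D_\theta(G)=D_0(G)+N\Omega_\theta(G)+O(N^{2/3}), \tag{12}$$
*and $G$ has at most $C\sqrt N\log N$ local zeros.*

*Proof.* Put $k_0=q\lceil s/l\rceil$. Minkowski's theorem gives a nonzero $P\in(G)_{L-k_0}$ with $|P|_2\le N$. Lemma 2 proves the last assertion. Let $G_0$ be the monic polynomial formed from the local zeros of $G$. Factors $e^{O(N^{2/3})}$ will be called negligible.

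On the complex span of $(G)_L$, with norm $|\cdot|_2$, let $B$ be the operator of the second term of (9). Then $D_\theta(G)-D_0(G)=\frac12\log\det(I+B)$.

Write an element of unit norm as $G_0Q$. By the maximum principle, $Q$ is bounded by a negligible factor on $|z-1|\le2N^{-1/2}$. On the $j$th circle in (9), $|G_0|\le e^{-N\nu_j}$ up to a negligible factor. Expand $Q$ in powers of $z-z_j$. This bounds $B$, up to a negligible factor, by a sum of rank-one forms of norms $e^{2N(s-\nu_j-il)}$, with $i\le s/l+1$, and an exponentially small remainder. For positive semidefinite operators, $\det(I+\sum B_i)\le\prod\det(I+B_i)$. The upper bound in (12) follows.

For the lower bound, let $k_j$ be the number of $i\ge0$ with $s-\nu_j-il>0$. Take $H$ from Lemma 2 applied to $P$. The polynomials $G_0HQ$ with $\deg Q<\sum k_j$ lie in the span of $(G)_L$. Their norms are at most $|Q|_2$ times a negligible factor. On each circle the quadratic mean of $|G_0Q|$ is at least its geometric mean. The geometric mean of $|G_0|$ is $e^{-N\nu_j}$, and $Q$ has bounded degree. So, up to a negligible factor, the form $B$ at $G_0HQ$ is at least
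$$\sum_j\sum_{i<k_j}e^{2N(s-\nu_j-il)}|Q^{(i)}(z_j)|^2.$$
The $z_j$ are at least $c/N$ apart. Hence the map from $Q$ to these derivatives has determinant at least $N^{-C}$ in modulus. Finally, $\det(I+B)$ is at least the determinant of $B$ compressed to this subspace. ∎

The next lemma says that, for most $\theta$, divisibility by a fixed polynomial is not an efficient way to be small near the $z_j$.

LEMMA 4. *Put $\beta=4\Omega N/L$. Outside a set of $\theta\in J$ of measure at most $\frac12e^{-N^{1/10}}$, every primitive $G$ with $\deg G\le L/2$ satisfies*
$$D_\theta(G)+\beta\deg G\ge\Omega N-N^{3/4}. \tag{13}$$

*Proof.* Identify $G$ with $-G$. Call $G$ *pure* if neither $z$ nor a cyclotomic polynomial divides it. For pure $G$ put
$$F_\theta(G)=\min_\Phi\,[D_\theta(G\Phi)+\beta\deg(G\Phi)],$$
where $\Phi$ runs over products of such factors with $\deg(G\Phi)\le L/2$. Define $F_0$ in the same way from $D_0$. It suffices to prove $F_\theta\ge\Omega N-N^{3/4}$.

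If $F_\theta(G),F_\theta(G')\le\Omega N$, the two minimizing polynomials have degree at most $L/4$. Their lattices intersect in the lattice of their least common multiple. By a count of ranks, the sum has finite index in the lattice of their greatest common divisor. Thus (7) gives
$$F_\theta(\gcd(G,G'))+F_\theta(\operatorname{lcm}(G,G'))\le F_\theta(G)+F_\theta(G'). \tag{14}$$

Let $\mathcal G$ be the set of pure $G$ with $F_0(G)\le\Omega N$. Outside $\mathcal G$, $F_\theta>\Omega N$. By (10), the members of $\mathcal G$ have bounded Mahler measure, so $\mathcal G$ is finite. Dobrowolski's theorem [13] gives $\log M\ge c/\log^3N$ for pure irreducible polynomials of degree at most $8N$. Hence a chain in $\mathcal G$ under divisibility has at most $C\log^3N$ members.

Put $\epsilon_N=e^{-2N^{1/10}}$. Discard the $\theta$ for which some $z_j$ is within $\epsilon_N$ of a root of unity of degree at most $L$. They have measure at most $N^C\epsilon_N$. For the other $\theta$, cyclotomic factors change the term $N\Omega_\theta$ in (12) by only $O(N^{2/3})$. Apply Lemma 3 first to the minimizer for $F_0$ and then to that for $F_\theta$. This gives
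$$F_\theta(G)=F_0(G)+N\Omega_\theta(G)+O(N^{2/3}),\qquad G\in\mathcal G. \tag{15}$$

For a dyadic subinterval $I$ of $J$, let $f_I(G)$ be $F_0(G)+N\Omega_\theta(G)$ evaluated at the midpoint, with $r$ replaced by $\max(r,|I|/N)$ in the definition of $\nu_j$. The bound on the number of local zeros has three consequences.

(a) $f_J(G)\ge\Omega N-O(N^{2/3})$.

(b) $f_I(G)$ changes by $O(N^{2/3})$ when $I$ is replaced by one of its halves.

(c) $F_\theta(G)=f_I(G)+O(N^{2/3})$ for undiscarded $\theta\in I$, provided every $z_j$ is at least $\epsilon_N|I|/N$ from every zero of $G$.

The proviso in (c) excludes a set of measure at most $CN\epsilon_N|I|$.

Put $\ell=\Omega N-N^{7/10}$. Assign a chain to each $I$, beginning with the empty chain for $J$. For $I\ne J$, start with the chain of the parent interval. Add members $G\in\mathcal G$ with $f_I(G)<\ell$, one at a time, as long as the result remains a chain. By (a) and the construction, any $G\in\mathcal G$ that is outside the chain of $I$ and comparable with all its members has $f_I(G)\ge\ell$. By (b), a member added at $I$ has $f_I(G)=\ell+O(N^{2/3})$.

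For each addition, discard the set excluded in (c). Each $\theta$ lies in the intervals of at most $C\log^3N$ additions. The total discarded measure is therefore at most $N^C\epsilon_N$.

Fix a remaining $\theta$. Along the intervals shrinking to it, the chain stabilizes at $H_1\mid H_2\mid\dots\mid H_p$. By (c) and (15),
$$F_\theta(H_i)=\ell+O(N^{2/3}),\qquad F_\theta(G')\ge\ell-O(N^{2/3}) \tag{16}$$
for every pure $G'$ comparable with all the $H_i$.

Suppose $F_\theta(G)<\Omega N-N^{3/4}$. Put $G_{p+1}=G$ and $G_i=\gcd(G_{i+1},H_i)$. Each $\operatorname{lcm}(G_{i+1},H_i)$ is comparable with the whole chain. Successive use of (14) and (16) gives $F_\theta(G_i)\le F_\theta(G_{i+1})+O(N^{2/3})$, and these values all stay below $\Omega N$. Hence
$$F_\theta(G_1)\le\Omega N-N^{3/4}+O(N^{2/3}\log^3N).$$
But $G_1$ is comparable with the whole chain, which contradicts (16). ∎

Identify the dual lattice $\Lambda_L^*$ with the integer sequences $K$ of length $L$, through the pairing $\sum K_kP_k$.

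THEOREM 1. *Let $\epsilon>0$. Outside a set of $\theta\in J$ of measure at most $e^{-N^{1/10}}$, the following hold.*

(a) *If $\Omega$ exceeds a constant depending only on $\epsilon$, $J$ and the $\alpha_j$, then $\Lambda_N$ has at most $e^{\epsilon N}$ vectors of length at most $2\sqrt N$.*

(b) *For any $s,l$ there is $\eta>0$, independent of $N$ and $\theta$, such that $\Lambda_N^*$ has at most $e^{\epsilon N}$ vectors of length at most $\eta\sqrt N$.*

*Proof.* Let (13) hold for $L=8N$ and for $L=\lfloor N/2\rfloor$.

(a) Let $\Delta$ be the first member of the canonical filtration of $\Lambda_N$. Let $\mu\ge0$ be its slope and $G$ the primitive greatest common divisor of its elements. Over $\mathbb Q$, the space $\Delta/G$ either consists of constants or contains two coprime polynomials of its largest degree. By Bézout's identity, the shifts $z^k\Delta$ contained in $\Lambda_{8N}$ generate $(G)_{8N}$ up to finite index. So (8) and (13) give
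$$8N(\mu+\log C_0)\ge D_\theta(G)\ge\tfrac12\Omega N-N^{3/4}.$$
Thus all sublattices of $\Lambda_N$ have slope at least $\Omega/17-\log C_0$. Apply Lemma 1.

(b) Put $L=\lfloor N/2\rfloor$ and $\beta_1=9\Omega+1+\log C_0$. Let the sublattice $\Gamma\subset\Lambda_N^*$ minimize $D(\Gamma)+\beta_1\operatorname{rk}\Gamma$. By Lemma 1 it suffices to show that this minimum is at least $-2N^{3/4}$. Assume $\Gamma\ne0$. Minimality gives $\mu_{\max}(\Gamma)\le-\beta_1$.

Let $\Delta$ now be the first member of the filtration of $\Lambda_{\lfloor L/4\rfloor}$. By (12) with $G=1$, its slope is at most $9\Omega$. Take $P\in\Delta$ of the largest degree $e$. For $0\le k<N-e$, pairing with $z^k\Delta$ maps $\Gamma$ into $\Delta^*$ with norm at most $C_0$. By (8) this map is zero. So every $K\in\Gamma$ satisfies the linear recurrence with characteristic polynomial $P$.

Extend these sequences indefinitely by the recurrence. Their shifts by at most $e$ places span a shift-invariant rational space. This is the solution space of the recurrence of a primitive divisor $G$ of $P$, of degree $d\le e$.

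Let $\Gamma'\subset\Lambda_L^*$ be the annihilator of $(G)_L$. It has rank $d$. The maps $K\mapsto(K_k,\dots,K_{k+L-1})$, $k\le e$, have norm at most $C_0$, and their images generate $\Gamma'$ up to finite index. Thus $\mu_{\max}(\Gamma')\le-9\Omega$. The map with $k=0$ is injective on $\Gamma$ and has norm at most one. Therefore
$$D(\Gamma')\le D(\Gamma)-9\Omega(d-\operatorname{rk}\Gamma).$$
On the other hand, by (12) and (13),
$$D(\Gamma')=D_\theta(G)-D_\theta(1)\ge-9\Omega d-2N^{3/4}.$$
Together these give $D(\Gamma)+9\Omega\operatorname{rk}\Gamma\ge-2N^{3/4}$. ∎

**General theorems on digital control.**

THEOREM 2. *Let $(A,b)$ be controllable and $A$ invertible. For almost every $T>0$ the following holds. Given $\gamma,\epsilon>0$, there are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and every relaxed control with $|v|\le1-\gamma$, some digital control $u$ of length $N$ satisfies*
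$$\|u-v\|_*\le\epsilon,\qquad |x_u(T)-x_v(T)|\le e^{-cN}. \tag{17}$$

The exponential order cannot be improved, since there are only $2^N$ words. Invertibility is necessary: if $A^{\mathsf T}\xi=0$ and $\xi\ne0$, then $\langle\xi,x_u(T)\rangle$ lies in a progression with difference $2h\langle\xi,b\rangle\ne0$.

Two lemmas are needed. Put
$$\omega_k=\langle\xi,e^{\theta Ak/N}b\rangle,\qquad U_N(\theta,\xi)=\sum_{0\le k<N}\operatorname{dist}(\omega_k,\mathbb Z)^2.$$
By controllability, uniformly for $\theta\in J$,
$$\max_{k<N}|\omega_k|\le C|\xi|,\qquad\sum_{k<N/2}\omega_k^2\ge cN|\xi|^2. \tag{18}$$

LEMMA 5. *Let $A$ be invertible and $a>0$. There is $c>0$ such that, outside a set of $\theta\in J$ of measure at most $N^{-2}$,*
$$U_N(\theta,\xi)\ge\begin{cases}c\min(N|\xi|^2,N^{2/3}),&|\xi|\le\exp(\log^{20}N),\\ cN,&\exp(\log^{20}N)\le|\xi|\le e^{aN}.\end{cases} \tag{19}$$

*Proof.* (i) We first show that, outside a set of measure $2e^{-N^{1/10}}$,
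$$U_N(\theta,\xi)\ge cN\quad\text{for }e^{N/2}\le|\xi|\le e^{(a+2)N}. \tag{20}$$
Apply Theorem 1(b) to the distinct poles, with $l=\epsilon=1/(8n^2)$ and $s=a+2+nl$. Divide $J$ into $O(1/r)$ intervals of length at most $r$. Discard those contained in the exceptional set. In each remaining interval choose a nonexceptional $\theta_0$.

For $\theta$ in that interval, the eigenvalues of $e^{\theta A/N}$ lie within $r/2$ of the centers $z_j(\theta_0)$. The Jordan form and Cauchy's estimates give
$$\|P(e^{\theta A/N})\|\le Cr^{1-n}e^{-sN}\|P\|_{\theta_0}.$$
So $(\omega_k)$ has dual norm at most one. If $U_N<\eta^2N/4$, the nearest integer sequence $K$ has dual norm at most $\eta\sqrt N$. There are at most $e^{\epsilon N}$ such $K$ for each interval.

Suppose that $(\theta,\xi)$ and $(\theta',\xi')$, both in the range of (20), give the same $K$. Then $|\omega_k-\omega_k'|\le1$. Let $\chi,\chi'$ be the characteristic polynomials of $e^{\theta A/N}$ and $e^{\theta'A/N}$. Their resultant is $Q\chi+Q'\chi'$, where $Q,Q'$ have degree less than $n$ and bounded coefficients. Let polynomials act on sequences by shifts. Then
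$$\operatorname{Res}(\chi,\chi')\,\omega=Q'\chi'(\omega-\omega').$$
By (18) the resultant is $O(e^{-N/2})$. Hence $|\alpha_i\theta-\alpha_j\theta'|\le CNe^{-N/(2n^2)}$ for some $i,j$. Each $K$ thus accounts for a set of $\theta$ of measure at most $CNe^{-N/(2n^2)}$. Summing over $K$ and over the intervals proves (20).

(ii) Let $\log^{20}N\le\log|\xi|\le aN$. Put $L=\min(N,\lceil\log|\xi|\rceil)$ and $d=\lfloor N/L\rfloor$. Splitting the indices into progressions gives
$$U_N(\theta,\xi)\ge\sum_{0\le j<d}U_L\big(\theta dL/N,\ e^{\theta A^{\mathsf T}j/N}\xi\big).$$
Here $\frac12\le dL/N\le1$. Apply (20) with $L$ in place of $N$, on a larger interval $J$. The sum is then at least $cN$. The exceptional sets for all $L\ge\log^{20}N$ have total measure at most $4Ne^{-\log^2N}$.

(iii) The remaining range needs no exceptional set. Fix $c_0>0$ so that $|\xi|\le2c_0$ implies $|\omega_k|\le\frac12$. For such $\xi$, (18) applies directly.

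For larger $\xi$ we find a polynomial $P$ with coefficients $0,\pm1$ and degree less than $L\le\log^{40}N$, and an integer $d\le N/(2L)$, such that
$$c\le|P(e^{\theta A^{\mathsf T}d/N})\xi|\le2c_0. \tag{21}$$
The sequence belonging to the vector in (21) is $\sum_iP_i\omega_{k+id}$. So (18) then gives $cN\le L^2U_N(\theta,\xi)$, which suffices.

If $|\xi|\le\sqrt N$, take $P=z-1$ and $d=\lfloor c_1N/|\xi|\rfloor$ with $c_1$ small. Then (21) holds because $A$ is invertible.

Otherwise put $m_0=\lceil4\log|\xi|/\log N\rceil$ and $L=\lceil C_1m_0^2\log m_0\rceil$, with $C_1$ large. Two of the $2^L$ polynomials with coefficients $0,1$ and degree less than $L$ have the same first $m_0$ Taylor coefficients at $1$. Let $P$ be their difference, and put
$$\varphi(x)=P(e^{\theta A^{\mathsf T}x})\xi,\qquad0\le x\le1/(2L).$$
For $x\le N^{-1/2}$, we have $|\varphi(x)|\le CL(CLx)^{m_0}|\xi|<c_0$.

For some $x\in[1/(4L),1/(2L)]$, every $e^{\theta\alpha_jx}$ is at least $L^{-3}$ from the zeros of $P$. Lemma 2, with $L$ in place of $N$, bounds the determinant of $P(e^{\theta A^{\mathsf T}x})$ from below. The norm of this matrix is at most $CL$. Hence
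$$|\varphi(x)|\ge|\xi|e^{-C\sqrt L\log^2L}>c_0,$$
since $\sqrt L\log^2L=o(\log|\xi|)$.

Let $x_*\ge N^{-1/2}$ be the first point at which $|\varphi|=c_0$. The Taylor polynomial of $\varphi$ of degree $\lceil\log^{21}N\rceil$ approximates it within $1/N$. By Markov's inequality on $[0,x_*]$, its derivative there is $O(\sqrt N\log^{42}N)$. So $d=\lfloor Nx_*\rfloor$ satisfies (21). ∎

For rational $\epsilon_1\in(0,1)$, call the last $N_1=\lfloor\epsilon_1N\rfloor$ sampling intervals the *tail*. Call $T$ *regular* if, for every such $\epsilon_1$ and every $a$, there is $c>0$ such that (19) holds for $U_{N_1}(TN_1/N,\cdot)$ for all large $N$. By Lemma 5 and the Borel–Cantelli lemma, almost every $T$ is regular.

On the tail take independent random signs with $|\mathbf Ew_k|\le1-\gamma$, and put
$$X=\sum_{k<N_1}w_ke^{Akh}g.$$

LEMMA 6. *Let $T$ be regular, and fix $\epsilon_1,\gamma,a_1>0$. There is $\kappa>0$ such that the following holds for each $a\in(0,a_1]$, $\delta=e^{-aN}$, and large $N$, uniformly in the means of the signs. Let $F$ be a nonempty $\delta$-separated set within $1/N$ of a point $x_*$. Let $B$ be the ball of radius $N^{-1/2}$ about $x_*+\mathbf EX$. Let $B'$ be the set of points of $B$ farther than $\delta$ from $F+\operatorname{supp}X$.*

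(a) *If $na<\kappa$, then $B'$ is empty.*

(b) *If $\delta^n\#F\ge e^{-\kappa N}$, then $B'$ has measure at most $e^{-\sqrt N}$.*

*Proof.* Let $\mu$ be the law of $X$. For a sign $w$ with mean $v$,
$$|\mathbf Ee^{2\pi itw}|^2=1-(1-v^2)\sin^22\pi t.$$
Also $g$ is obtained from $hb$ by a matrix $I+O(h)$ that commutes with $A$. Thus (19) gives, for some $\kappa>0$,
$$|\hat\mu(\xi)|\le\begin{cases}e^{-c|\xi|^2/N},&|\xi|\le N^{5/6},\\ e^{-cN^{2/3}},&N^{5/6}\le|\xi|\le\exp(\log^{21}N),\\ e^{-\kappa N},&\exp(\log^{21}N)\le|\xi|\le e^{2a_1N}.\end{cases} \tag{22}$$

Scale a fixed smooth probability density on the unit ball to radius $\delta$. Let $f$ be the average of its translates to the points of $F$. Then $\int|\hat f|\le C\delta^{-n}$ and $\int|\hat f|^2\le C/(\delta^n\#F)$. The region $|\xi|>\delta^{-2}$ contributes $O(\delta)$ to either integral.

Write $f*\mu=f_1+f_2$, where $f_1$ contains the frequencies $|\xi|\le N^{5/6}$. The covariance of $\sqrt NX$ lies between $cI$ and $CI$, and its summands are $O(N^{-1/2})$. Substitute $\xi=\sqrt N\xi'$ in the inversion integral and use dominated convergence with (22). It follows that $N^{-n/2}f_1(x)$ differs uniformly by $o(1)$ from the corresponding normal density at $\sqrt N(x-x_*-\mathbf EX)$. So $f_1\ge1$ on $B$. Since $f*\mu=0$ on $B'$, we have $|f_2|\ge1$ there. By (22),
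$$\sup|f_2|\le o(1)+C\delta^{-n}e^{-\kappa N},\qquad\int|f_2|^2\le e^{-cN^{2/3}}+\frac{Ce^{-2\kappa N}}{\delta^n\#F}.$$
These two bounds prove (a) and (b). ∎

*Proof of Theorem 2.* Let $T$ be regular and $\epsilon_1<\epsilon/(3T)$. Before the tail, choose the signs successively so that the running integral of $u-v$ stays within $2h$ of zero. Let $x_*$ be the terminal state obtained with these signs and zero control on the tail. On the tail let $\mathbf Ew_k$ be the averages of $v$ over the sampling intervals. Integration by parts gives $x_*+\mathbf EX=x_v(T)+O(1/N)$. Lemma 6(a), with $F=\{x_*\}$, supplies tail signs for which (17) holds. ∎

From now on the unit of time is chosen so that $T=1$.

THEOREM 3. *For almost every $(\alpha_1,\dots,\alpha_n)\in\mathbb R^n$, every controllable plant with these poles, every $x_0$, and almost every target $x_1\in\mathcal R$, the following holds for all relaxed controls $v$ with $x_v(1)=x_1$.*

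(a) *There are digital controls $u_N\to v$, of length $N$, with*
$$|x_{u_N}(1)-x_1|\le\exp\Big[-\Big(\frac{S(v)}n-o(1)\Big)N\Big]. \tag{23}$$

(b) *Whenever digital controls $u_N$ converge to $v$ along a sequence of lengths $N\to\infty$,*
$$|x_{u_N}(1)-x_1|\ge\exp\Big[-\Big(\frac{S(v)}n+o(1)\Big)N\Big]. \tag{24}$$

In particular, by compactness, the least terminal error of any digital control is $\exp[-(S_{\max}/n+o(1))N]$. Here $S_{\max}$ is the greatest entropy of a relaxed control reaching $x_1$.

The proof uses the following special case of Zahl's estimate for families that forbid tangency of order $k$ [15]. Fix $k\ge1$ and $\epsilon'>0$, put $p=(k+1)/k$, and let $\delta$ be small. Let $\mathcal F$ be a finite subset of a fixed bounded set of real polynomials of degree at most $k$ on $[-1,1]$. Suppose every $C^k$-ball of radius $\rho\ge\delta$ contains at most $\rho/\delta$ members of $\mathcal F$. Then
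$$\|m_{\mathcal F}\|_{L^p}\le\delta^{-\epsilon'},\qquad m_{\mathcal F}(t,x)=\#\{f\in\mathcal F:|f(t)-x|\le\delta\}. \tag{25}$$

LEMMA 7. *Let $0<\epsilon<a/2$, $\delta=e^{-aN}$, and let $J$ be a compact interval not containing zero. There are $c>0$ and a set $Z\subset J$ of measure at most $e^{-N^{1/10}}$ with the following property. Let $\mathcal W$ be any set of at least $1/\delta$ words. Call $W\in\mathcal W$ crowded at $\alpha$ if more than $e^{\epsilon N}\delta\,\#\mathcal W$ words $W'\in\mathcal W$ satisfy $|W'(e^{\alpha/N})-W(e^{\alpha/N})|\le\delta$. Then the integral over $J\setminus Z$ of the fraction of crowded words is at most $e^{-cN}$.*

*Proof.* Put $\rho_0=e^{-\epsilon N/2}\ge\delta^{1/4}$. Use (9) with $q=1$, $\alpha_1=\pm1$, $\theta=|\alpha|$, $s=\epsilon/4$ and $l=a/k$. As $k\to\infty$, $\Omega\to\infty$. So $k\ge4$ can be fixed such that Theorem 1(a) holds with the bound $1/\rho_0$. Let $Z$ be the exceptional set.

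Divide the range of $z=e^{\alpha/N}$ into intervals of length between $r/2$ and $r$. It suffices to treat an interval containing a nonexceptional point $z_0$. For complex $|t|\le1$, the function $W(z_0+rt)$ differs from its Taylor polynomial of degree $k$ by $o(\delta)$. Divide this polynomial by $CN$ to obtain $f_W$, of $C^k$-norm at most one.

If $\|f_W-f_{W'}\|_{C^k}\le\rho_0$, then $(W-W')/2$ has norm (9) at most $2\sqrt N$. Thus each $W$ has at most $1/\rho_0$ such neighbors, itself included. Greedy coloring divides $\mathcal W$ into at most $1/\rho_0$ classes whose polynomials are $\rho_0$-separated. Subdividing gives at most $C\delta\,\#\mathcal W/\rho_0$ separated families $\mathcal F$, each with at most $\rho_0/(6\delta)$ members.

For one such family put $R=\lfloor1/\rho_0\rfloor$. Form the union of the translates $\mathcal F+i\rho_0+e_i$, $1\le i\le R$. Here the $e_i$ are independent and uniform in the ball of radius $\rho_0/2$ in the space of polynomials of degree at most $k$. The probability that two members come within $2R\delta$ is at most $\delta^{-2}(4\delta^{1/2})^{k+1}<1$. Fix a choice for which this does not occur.

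A ball of radius $\rho\ge\delta$ then contains at most one member if $\rho<R\delta$, and at most $R$ if $\rho<\rho_0/2$. Otherwise it contains at most $6\rho\,\#\mathcal F/\rho_0$. So (25) applies to the union. Translation preserves $\int m_{\mathcal F}^p$, and hence $R\int m_{\mathcal F}^p\le\delta^{-p\epsilon'}$.

Let $m$ be the sum of the $m_{\mathcal F}$ over all the families. The triangle inequality gives
$$\int m^p\le C(\delta\,\#\mathcal W)^p\rho_0^{1-p}\delta^{-p\epsilon'}.$$
If $W$ is crowded at the parameter $t$, then $m(t,x)>e^{\epsilon N}\delta\,\#\mathcal W$ for $|x-f_W(t)|\le\delta/2$. The integral in $t$ of the crowded fraction is therefore at most
$$\frac{(e^{\epsilon N}\delta\,\#\mathcal W)^{1-p}}{\delta\,\#\mathcal W}\int m^p\le Ce^{-\epsilon N/(2k)}\delta^{-p\epsilon'}.$$
Choose $\epsilon'$ small and sum over the intervals. ∎

*Proof of Theorem 3.* The poles may be assumed distinct and nonzero. A change of coordinates makes $A$ diagonal and $b=(1,\dots,1)^{\mathsf T}$. By Fubini's theorem along rays, $T=1$ is regular for almost every vector of poles.

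(a) Fix positive rationals $\gamma,a$ and $\epsilon_1<1$. Fix a step function $v'$ with rational data such that
$$|v'|\le1-2\gamma,\qquad\int_0^{1-\epsilon_1}\mathcal H(v')\,dt>na. \tag{26}$$
Let $\mathcal W$ consist of the words that equal $1$ on the tail and for which the running integral of $u-v'$ stays within $N^{-1/3}$ of zero before the tail. Draw the earlier signs independently, with means equal to the averages of $v'$. With probability tending to one, the word lies in $\mathcal W$ and has individual probability at most $\frac12e^{-naN}$. Hence $\#\mathcal W\ge e^{naN}$.

Put $\delta=e^{-aN}$, fix a rational $\epsilon\in(0,a/2)$, and restrict the poles to a compact box avoiding the coordinate hyperplanes. We claim that, outside a set of poles of measure $Ce^{-N^{1/10}}$, the vectors
$$\big(W(e^{\alpha_1/N}),\dots,W(e^{\alpha_n/N})\big),\qquad W\in\mathcal W, \tag{27}$$
meet at least $6^{-n}e^{n(a-\epsilon)N}$ cubes of the grid of side $\delta$.

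Put $Q_i=3^ie^{-i(a-\epsilon)N}\#\mathcal W$. Suppose that, for given $\alpha_1,\dots,\alpha_i$, at least $2^{-i}\#\mathcal W$ words have been retained, and that at most $Q_i$ of them share a cell in the first $i$ coordinates. This holds for $i=0$. For $i<n$ we have $Q_i\ge1/\delta$. Merge the cells into groups of between $Q_i$ and $3Q_i$ words, and apply Lemma 7 to each group. For $\alpha_{i+1}$ outside $Z$ and a further set of measure $2e^{-cN}$, at least half the retained words are not crowded in their group. Retaining these gives the assertion for $i+1$. The case $i=n$ proves the claim.

By the Borel–Cantelli lemma, for almost every vector of poles the claim holds for all large $N$, for each of the countably many choices above. Fix such a vector for which $T=1$ is regular.

Take $\kappa$ from Lemma 6 with $a_1=a$, and choose $\epsilon<\kappa/n$. Consider the terminal states of the words of $\mathcal W$ when the tail control is replaced by zero. By (3), they are obtained from (27) by a translation and a diagonal map with entries of order $1/N$. At the cost of a factor $N^{-C}$ in number, we can select from them a $\delta$-separated set $F$ within $1/N$ of a point $x_*$. Then $\delta^n\#F\ge e^{-\kappa N}$.

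With the averages of $v'$ as tail means, $x_*+\mathbf EX=x_{v'}(1)+o(1)$. By controllability, changing the means by at most $\gamma$ moves this point to any position in a ball about $x_{v'}(1)$. The radius of the ball depends on the plant, $\gamma$ and $\epsilon_1$, but not on $v'$ or $N$. Cover it by $O(N^{n/2})$ balls of radius $N^{-1/2}$ and apply Lemma 6(b) to each. The exceptional measures are summable in $N$. So almost every point of the ball is, for all large $N$, within $e^{-aN}$ of the terminal state of a digital control with $\|u-v'\|_*\le3\epsilon_1$.

Remove the countably many null sets of targets so obtained, and the boundary of $\mathcal R$. Let $v$ reach a remaining target $x_1$. Mixing $v$ with a control that reaches $x_1$ and has supremum norm less than one gives controls that reach $x_1$, are bounded away from $\pm1$, and tend to $v$ in $L^1$. For any rational $a\in(0,S(v)/n)$, take such a mixture close to $v$, then small $\gamma$ and $\epsilon_1$. Finally take $v'$ so close to the mixture in $L^1$ that (26) holds and $x_1$ lies in its ball. A diagonal choice proves (23). If $S(v)=0$, any digital controls converging to $v$ will do.

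(b) Let $v'$ be a step function with rational data and $\sup|v'|<1$. Let $\mathbf P$ be the law of independent signs whose means are its averages. Take positive rationals $a,a'$ with $a'<na$. At most $e^{a'N}$ words have $\mathbf P(W)\ge e^{-a'N}$. The balls of radius $e^{-aN}$ about their terminal states have total volume summable in $N$. So almost every $x_1$ lies in these balls for only finitely many $N$, for every choice of $v',a,a'$.

If $u_N\to v$, with words $W_N$, then
$$-\frac1N\log\mathbf P(W_N)\longrightarrow-\int_0^1\Big[\frac{1+v}2\log\frac{1+v'}2+\frac{1-v}2\log\frac{1-v'}2\Big]dt.$$
When $S(v)<a'$, the limit is less than $a'$ if $v'$ is a close approximation of $(1-\epsilon)v$, with the same bound, and $\epsilon$ is small. The terminal error then exceeds $e^{-aN}$ for large $N$. This proves (24). ∎

THEOREM 4. *Let the plant and target be as in Theorem 3. Suppose $\delta_N\to0$ and $-N^{-1}\log\delta_N\to a<\infty$. Then*
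$$V(Y,a)\le\liminf V_N(Y,\delta_N)\le\limsup V_N(Y,\delta_N)\le\lim_{\epsilon\downarrow0}V(Y-\epsilon,a+\epsilon), \tag{28}$$
*where $\epsilon$ is subtracted from each bound. The two ends are equal for almost every $(Y,a)$. When they are equal and finite, every limit point of optimal digital controls solves (6).*

*Suppose also that the criteria have the form (4), with $C^1$ integrands. For every solution $v$ of (6) there are constants $c_i\ge0$, $\vartheta\ge0$ and a function $\psi$, not all zero, such that*
$$\dot\psi=-A^{\mathsf T}\psi+\sum_ic_i\nabla_x(p_i+vq_i).$$
*Put $\sigma(t)=\langle\psi,b\rangle-\sum_ic_iq_i$. If $\vartheta=0$, then $v=\operatorname{sgn}\sigma$ almost everywhere on $\{\sigma\ne0\}$. If $\vartheta>0$, then $S(v)=na$ and, almost everywhere,*
$$v(t)=\tanh\frac{\sigma(t)}{\vartheta}. \tag{29}$$

*Proof.* By Theorem 3(b), every limit point of controls allowed in (5) is allowed in (6). Compactness gives the first inequality. If $v$ is allowed in (6) at $(Y-\epsilon,a+\epsilon)$, the controls of Theorem 3(a) are allowed in (5) for large $N$. This gives the last inequality, and the statement on limit points follows. Along each line in the direction $(-1,\dots,-1,1)$, the function $V$ is monotone and so has at most countably many discontinuities. Hence the ends of (28) agree almost everywhere.

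Problem (6) is an ordinary control problem with one additional integral inequality, whose integrand is continuous in $v$. By the maximum principle [17], there are multipliers as stated, with $\vartheta(S(v)-na)=0$, such that $v(t)$ maximizes $\sigma(t)v+\vartheta\mathcal H(v)$ on $[-1,1]$. Since $\mathcal H'(v)=-\operatorname{artanh}v$, the conclusion follows. ∎

As an example, let the only criterion be $\int v\,dt$, which measures the time during which the relay is on. Let $0<na<S_{\max}$. Then $V$ is convex in $a$, so the ends of (28) agree. If $\vartheta$ were zero, $\sigma$ would be a nonzero analytic function and $S(v)$ would vanish. Hence (29) holds. The continuous-time optimum is bang-bang, but the limit of the optimal digital controls lies strictly between the two levels of the relay.

The exact exponent for complex poles and the behavior at exceptional horizons are not determined here. The proofs establish the existence of the digital controls and give no fast method for computing them.

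## REFERENCES

[1] S. S. L. CHANG, *General theory of optimal processes*, SIAM J. Control, 4 (1966), pp. 46–55.

[2] S. SAGER, H. G. BOCK AND M. DIEHL, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

[3] B. S. MORDUKHOVICH AND I. SHVARTSMAN, *The approximate maximum principle in constrained optimal control*, SIAM J. Control Optim., 43 (2004), pp. 1037–1062.

[4] A. BICCHI, A. MARIGO AND B. PICCOLI, *On the reachability of quantized control systems*, IEEE Trans. Automatic Control, 47 (2002), pp. 546–563.

[5] G. S. LUEKER, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Structures Algorithms, 12 (1998), pp. 51–62.

[6] L. BECCHETTI, A. C. W. DA CUNHA, A. CLEMENTI, F. D'AMORE, H. LESFARI, E. NATALE AND L. TREVISAN, *On the multidimensional random subset sum problem*, arXiv:2207.13944.

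[7] P. BORWEIN, T. ERDÉLYI AND G. KÓS, *Littlewood-type problems on [0,1]*, Proc. London Math. Soc., 79 (1999), pp. 22–46.

[8] J. KIM AND I. YANG, *Hamilton–Jacobi–Bellman equations for maximum entropy optimal control*, arXiv:2009.13097.

[9] O. REGEV AND N. STEPHENS-DAVIDOWITZ, *A reverse Minkowski theorem*, Ann. of Math., 199 (2024), pp. 1–49.

[10] G. PISIER, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.

[11] D. Y. KLEINBOCK AND G. A. MARGULIS, *Flows on homogeneous spaces and Diophantine approximation on manifolds*, Ann. of Math., 148 (1998), pp. 339–360.

[12] S. V. KONYAGIN, *Estimates for Gaussian sums and Waring's problem modulo a prime*, Trudy Mat. Inst. Steklov., 198 (1992), pp. 111–124.

[13] E. DOBROWOLSKI, *On a question of Lehmer and the number of irreducible factors of a polynomial*, Acta Arith., 34 (1979), pp. 391–401.

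[14] P. SHMERKIN, *On the exceptional set for absolute continuity of Bernoulli convolutions*, Geom. Funct. Anal., 24 (2014), pp. 946–958.

[15] J. ZAHL, *On maximal functions associated to families of curves in the plane*, arXiv:2307.05894.

[16] D. R. GRAYSON, *Reduction theory using semistability*, Comment. Math. Helv., 59 (1984), pp. 600–634.

[17] L. S. PONTRYAGIN, V. G. BOLTYANSKII, R. V. GAMKRELIDZE AND E. F. MISHCHENKO, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.
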